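# How Accurate Must Pairwise Discriminants Be? Limits of Voting in Linear Discriminant Analysis with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the pairwise discriminants of a multiclass linear discriminant analysis must be estimated for voting to attain the Bayes accuracy. The model has $K$ equally likely Gaussian classes with a common covariance matrix. We prove that errors of order $o\{(\log K)^{-1/2}\}$, relative to the Mahalanobis distance of each pair, always suffice. This rate cannot be improved, even for sparse models and uniformly consistent estimates. For absolute errors, $o\{(\log K)^{-1/4}\}$ suffices if the distances between classes are bounded below. Conversely, we construct sparse models and estimates with exact supports, exact midpoints and uniform error at most $(\log K)^{-1/20}$, for which the Bayes accuracy tends to one and the accuracy of voting tends to zero. The exact exponent for absolute errors remains open. The upper bounds rest on a new margin inequality for the Bayes rule, which replaces the factor $(\log K)^{1/2}$ of Nazarov's inequality by $(\log K)^{1/4}$.

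**Keywords:** Derrida–Retaux Recursion; Gaussian Perimeter; Multiclass Linear Discriminant Analysis; Pairwise Voting; Uniform Consistency

## 1. INTRODUCTION

A classification problem with many classes is often solved by comparing the classes two at a time and predicting the class with the most wins (Friedman, 1996). Pan, Wang and Li (2016) developed this approach for ultrahigh dimensional linear discriminant analysis (LDA). Their pairwise sure independence screening (PSIS) selects features for each pair and then fits a two-class rule. Their Theorem 2 shows that the fitted coefficient vectors are consistent uniformly over all pairs. They take this as a guarantee of good classification, and they expect other sparse two-class methods to extend in the same way. The step from estimation to classification is not proved there. It is delicate for large $K$, because the true class faces $K-1$ perturbed comparisons at once.

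Existing results give partial answers. Abramovich and Pensky (2019) bound the error of a classifier with feature selection when all squared Mahalanobis distances are at least of order $\log K$. The closest work is Luo and Qi (2017), who treat general pairwise linear rules. Their Theorem 3.2 controls the ratio of the risk to the Bayes risk, a stronger criterion than the difference studied here. However, it carries a factor $K^2$ and depends on the largest distance between two classes.

A milder dependence on $K$ comes from Gaussian anti-concentration. Given the true class, Nazarov's inequality bounds the probability of lying in its Bayes region within distance $r$ of the boundary by $r\{(2\log K)^{1/2}+2\}$ (Nazarov, 2003; Klivans, O'Donnell and Servedio, 2008; Chernozhukov, Chetverikov and Kato, 2017). This order is sharp for a single region. The bounds of Belloni, Fang and Shen (2024) for differences of maxima involve an expected Gaussian maximum, which can be equally large. Ball's (1993) bound of order $rp^{1/4}$ is not useful when the dimension $p$ is ultrahigh.

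This article makes three contributions.

(a) We show that the Bayes regions cannot all be extremal for Nazarov's inequality. On average over the classes, its factor drops to $2(\log K)^{1/4}$, for every configuration of means in every dimension.

(b) We determine the order of the relative error that voting can tolerate in the worst case. It is $(\log K)^{-1/2}$.

(c) We show that uniform consistency does not suffice, even under the sparsity conditions of Pan, Wang and Li. The tolerable absolute error lies between $(\log K)^{-1/4}$ and $(\log K)^{-1/20}$ when the class distances are bounded below.

The estimates in our lower bounds are constructed for the purpose. They limit what can be deduced from an estimation guarantee, and they do not show that PSIS itself fails. In fact, our upper bound proves that PSIS is Bayes consistent under explicit rate conditions.

Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 discusses what remains open. The proofs are in the Appendices.

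## 2. PAIRWISE VOTING WITH ESTIMATED DISCRIMINANTS

Let $Y$ be uniform on $\{1,\dots,K\}$, where $K\ge3$. Given $Y=k$, let $X\sim N(\mu_k,\Sigma)$ in $\mathbb R^p$. The means are distinct and $\Sigma$ is positive definite. Write $\|\cdot\|$ for the Euclidean or spectral norm, and $\phi,\Phi$ for the standard normal density and distribution function.

### 2.1. Pairwise LDA

For $k\ne l$, define
$$\gamma_{kl}=\mu_k-\mu_l,\quad \beta_{kl}=\Sigma^{-1}\gamma_{kl},\quad \omega_{kl}=(\mu_k+\mu_l)/2,\quad \Delta_{kl}^2=\gamma_{kl}^\top\beta_{kl}.$$
The log likelihood ratio of the pair is $L_{kl}(x)=(x-\omega_{kl})^\top\beta_{kl}$. The Bayes rule $k^*$ selects the class $k$ with $L_{kl}(X)\ge0$ for all $l\ne k$. Its margin is
$$D=\min_{l\ne Y}L_{Yl}(X)/\Delta_{Yl}.$$
Almost surely, $D\ge0$ if and only if $k^*=Y$. In that case $D$ is the Mahalanobis distance from $X$ to the decision boundary.

Consider any estimates with $\hat\beta_{lk}=-\hat\beta_{kl}$ and $\hat\omega_{lk}=\hat\omega_{kl}$. They are held fixed, so probabilities are conditional on the training data. We say that $k$ *beats* $l$ if
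$$\hat L_{kl}(X)=(X-\hat\omega_{kl})^\top\hat\beta_{kl}>0 .$$
The voting rule $\hat k$ selects a class that beats the largest number of classes. All results hold for any way of breaking ties. The estimation error of a pair is
$$d_{kl}=\max\big\{\|\Sigma^{1/2}(\hat\beta_{kl}-\beta_{kl})\|,\ \|\Sigma^{-1/2}(\hat\omega_{kl}-\omega_{kl})\|\big\}.$$

### 2.2. A Margin Inequality

**Theorem 1.** *For $a\ge0$ and $0\le b<1$,*
$$P\Big(k^*=Y,\ L_{Yl}(X)<a\min(1,\Delta_{Yl})+\frac b2\Delta_{Yl}^2\ \text{ for some } l\ne Y\Big)\le\frac{3a}2+b\sqrt{\frac{\log K}2}. \tag{2.1}$$
*Consequently, for every $r>0$,*
$$P(0\le D<r)\le 2r(\log K)^{1/4}. \tag{2.2}$$

Appendix A contains the proof. Like Nazarov's (2003) proof of Ball's bound, it combines a normal displacement of the boundary with a dilation; see also Nadimpalli and Pascale (2025). The new point is that dilating every Bayes region about its own mean amounts to changing the signal strength. The average effect of the dilation is therefore controlled by the mutual information of $X$ and $Y$, which is at most $\log K$, in place of the dimension.

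**Remark 1.** The average over classes is essential. Take $\Sigma=I$, $\mu_1=0$ and $\mu_l=2he_l$ for $l\ge2$, where $e_l$ are the coordinate vectors and $h=\Phi^{-1}(1-1/K)$. Given $Y=1$, the margin is $h$ minus the maximum of $K-1$ independent standard normal variables. Its density at zero has order $(\log K)^{1/2}$.

### 2.3. Accuracy of Voting

**Theorem 2.** *Suppose that $d_{kl}\le\varepsilon\min(1,\Delta_{kl})+\theta\Delta_{kl}$ for all $k\ne l$, where $\varepsilon,\theta\ge0$. Put*
$$\eta=\varepsilon(\log K)^{1/4}+\theta(\log K)^{1/2}.$$
*If $0<\eta\le1/2$, then*
$$P(k^*=Y)-P(\hat k=Y)\le 52\,\eta\sqrt{\log(1/\eta)}.$$

Appendix B contains the proof. Thus the loss of accuracy tends to zero if
$$\max_{k\ne l}d_{kl}/\Delta_{kl}=o\{(\log K)^{-1/2}\}. \tag{2.3}$$
If $\min\Delta_{kl}$ is bounded away from zero, it also tends to zero if
$$\max_{k\ne l}d_{kl}=o\{(\log K)^{-1/4}\}. \tag{2.4}$$
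No sparsity, margin condition or upper bound on $\Delta_{kl}$ is needed.

### 2.4. Post Screening Classification

Suppose that $n$ independent copies of $(Y,X)$ are observed. Let $\mathcal M_{kl}$ be the support of $\beta_{kl}$. Pan, Wang and Li (2016) use the following conditions, uniformly over pairs.

- **(C1)** $\log p=O(n^{\xi_1})$ for some $\xi_1>0$.
- **(C2)** $|\mathcal M_{kl}|=O(n^{\xi_0})$ for some $\xi_0\ge0$.
- **(C3)** $|\gamma_{kl,i}|\ge\gamma_0=c_1n^{-\kappa_0}$ for all $i\in\mathcal M_{kl}$, where $c_1>0$ and $\kappa_0\ge0$.

They also require $4\kappa_0+3\xi_0+\xi_1<1$.

Let $\hat\gamma_{kl}$ be the difference of the two sample means, and let $\hat\Sigma$ be the pooled covariance matrix with divisor $n$. With threshold $\gamma_0/2$, PSIS selects $\hat{\mathcal M}_{kl}=\{i:|\hat\gamma_{kl,i}|>\gamma_0/2\}$. It then applies two-class LDA on these features, using the sample means and the corresponding submatrix of $\hat\Sigma$.

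**Corollary 1.** *Assume (C1)–(C3) and $K=O(n^{\xi_2})$, where*
$$2\kappa_0+\xi_1+\xi_2<1\quad\text{and}\quad2\kappa_0+\xi_0<1.$$
*Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and that the entries of the $\beta_{kl}$ are uniformly bounded. Then, for PSIS with threshold $\gamma_0/2$, $P(k^*=Y)-P(\hat k=Y)\to0$ in probability.*

The proof is in Appendix B. It uses only relative errors, so it allows $\|\beta_{kl}\|\to\infty$.

## 3. LOWER BOUNDS

### 3.1. Orthogonal Means

The first simulation model of Pan, Wang and Li already shows that (2.3) cannot be relaxed. Let $\theta\le1$ satisfy $\theta(\log K)^{1/2}=s^3\to\infty$. Take $\Sigma=I$ and $\mu_k=ae_k$, with $a=(2\log K)^{1/2}+s$. The Bayes accuracy tends to one.

Use the exact midpoints and $\hat\beta_{kl}=a(w_ke_k-w_le_l)$, where $w_k=1+\theta k/K$. The relative errors are at most $\theta$, and voting maximizes $w_k(X_k-a/2)$. With probability tending to one, $Y\le(1-2/s)K$ and $X_Y\le a+s$, while some $l>(1-1/s)K$ has $X_l\ge a-2s$. The score of this $l$ exceeds that of $Y$ by at least $\theta a/(2s)-6s$, which is eventually positive. Hence $P(\hat k=Y)\to0$.

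In this example the absolute errors diverge. Our main result shows that voting can fail just as completely when they tend to zero.

### 3.2. Uniformly Consistent Estimates

**Theorem 3.** *For each of (a) and (b) below, there is a sequence of models and estimates, with $K\to\infty$ and $\Sigma=I$, having the following properties.*

1. *The dimension satisfies $\log p\le(\log K)^5$. Each $\beta_{kl}$ has at most $(\log K)^3$ nonzero entries, all of modulus at least one.*
2. *The midpoints are exact, each $\hat\beta_{kl}$ has the same support and signs as $\beta_{kl}$, and $\max_{k\ne l}\|\hat\beta_{kl}-\beta_{kl}\|\to0$.*
3. *$P(k^*=Y)\to1$ and $P(\hat k=Y)\to0$.*

*(a) The sequence can be chosen so that*
$$\max_{k\ne l}\|\hat\beta_{kl}-\beta_{kl}\|\le(\log K)^{-1/20}\quad\text{and}\quad P\{0\le D\le(\log K)^{-1/20}\}\to1.$$

*(b) For any given numbers $\theta_K$ with $\theta_K(\log K)^{1/2}\to\infty$, the sequence can be chosen so that*
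$$\max_{k\ne l}\|\hat\beta_{kl}-\beta_{kl}\|/\|\beta_{kl}\|\le\theta_K.$$

Appendix C contains the proof. With $n=K^2$, these models satisfy (C1)–(C3) with $\kappa_0=0$ and arbitrarily small positive $\xi_0,\xi_1$. The estimates satisfy the conclusions of Theorems 1 and 2 of Pan, Wang and Li. Those conclusions therefore do not imply any positive limiting accuracy for voting.

Part (a) shows that the exponent $1/4$ in (2.2) and (2.4) cannot be replaced by a number below $1/20$. Part (b) shows that (2.3) remains sharp for uniformly consistent estimates.

**Remark 2.** The construction places copies of the orthogonal model at the leaves of a tree and imposes random parity checks at every node. Given $X$, the logarithm of the number of plausible competitors approximately follows the recursion of Derrida and Retaux (2014). After $j$ levels its fluctuations have grown by a factor $(9/8)^j$, whereas the squared distance to the competitors has grown by $(3/2)^j$. The margin therefore shrinks like $(9/8)^j/(3/2)^{j/2}=(27/32)^{j/2}$. The cost is a factor $(2e)^j$ in $\log K$.

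**Remark 3.** Suppose that $\Sigma$ is known and every mean is estimated within Mahalanobis distance $\varepsilon$. The nearest centroid rule then loses at most $\varepsilon$ in accuracy, for every $K$. Indeed, it is the Bayes rule of a model within total variation distance $\varepsilon/2$ of the true one. This standard argument is unavailable for pairwise estimates, because they need not come from a common model.

## 4. CONCLUDING REMARKS

A two-class method can be extended to many Gaussian classes by voting if its errors satisfy (2.3). Uniform consistency alone gives no such guarantee, and it does not allow (2.3) to be weakened.

Two questions remain. First, we have not determined the exact exponent in (2.2) or (2.4); both lie in $[1/20,1/4]$. Second, Theorem 2 concerns the difference of two risks. The best dependence on $K$ for their ratio, when the Bayes risk tends to zero, is a separate problem.

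## Appendix A. Proof of Theorem 1

After a linear change of variables, $\Sigma=I$ and $X=\mu_Y+Z$, where $Z$ is standard normal. For a fixed class $k$, put
$$v_l=-\beta_{kl}/\Delta_{kl},\qquad t_l=\min(1,1/\Delta_{kl}),\qquad h_l=(1-b)\Delta_{kl}/2-at_l,$$
and let $Q_k(a,b)=\{z:v_l^\top z\le h_l\text{ for all }l\ne k\}$. Given $Y=k$, we have $L_{kl}(X)=\beta_{kl}^\top Z+\Delta_{kl}^2/2$. So the left side of (2.1) equals $\Psi(0,0)-\Psi(a,b)$, where
$$\Psi(a,b)=K^{-1}\sum_kP\{Z\in Q_k(a,b)\}.$$
Step 1 bounds the effect of $a$, Step 2 bounds the effect of $b$, and Step 3 derives (2.2).

**Step 1.** We use Nazarov's argument with normal prisms. Write $Q=Q_k(a,b)$ and
$$w_l(s)=P\{Z-(v_l^\top Z)v_l+sv_l\in Q\}.$$
The prism $\{z+sv_l:z\in Q,\ v_l^\top z=h_l,\ s>0\}$ has Gaussian measure $w_l(h_l)\{1-\Phi(h_l)\}$.

These prisms are disjoint. Indeed, the point of $Q$ nearest to $z+sv_l$ is $z$, so a point of a prism determines $v_l$. If two indices have the same $v_l$, their levels differ, because $h_l$ is strictly increasing in $\Delta_{kl}$. At most one of their prisms is then nonempty.

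The function $f(a)=P\{Z\in Q_k(a,b)\}$ is Lipschitz, and
$$f(a)-f(a+\delta)\le\sum_l\int_{h_l-\delta t_l}^{h_l}w_l(s)\phi(s)\,ds.$$
Since $Q$ is closed, each $w_l$ is upper semicontinuous by Fatou's lemma. Also $\phi(h)\le(1+h_+)\{1-\Phi(h)\}$ for all $h$. Hence, wherever $f$ is differentiable,
$$-f'(a)\le\sum_lt_lw_l(h_l)\phi(h_l)\le\max_l t_l(1+\Delta_{kl}/2)\le3/2.$$
It follows that $\Psi(0,b)-\Psi(a,b)\le3a/2$.

**Step 2.** The number $\Psi(0,b)$ is exactly the Bayes accuracy of the model with means $(1-b)\mu_k$. We use an observation from that model to imitate one from the original model. This is a Bayesian form of the sample amplification problem of Axelrod et al. (2022).

Let $B_t$, $0\le t\le1$, be a standard Brownian motion independent of $Y$. Put $X_t=t\mu_Y+B_t$ and
$$\bar\mu(t,x)=\frac{\sum_k\mu_k\exp(\mu_k^\top x-t\|\mu_k\|^2/2)}{\sum_k\exp(\mu_k^\top x-t\|\mu_k\|^2/2)}.$$
This function is bounded and uniformly Lipschitz in $x$, and $\bar\mu(t,X_t)=E(\mu_Y\mid X_s,\,s\le t)$. Duncan's (1970) identity (see also Guo, Shamai and Verdú, 2005) states that
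$$\frac12\int_0^1E\|\mu_Y-\bar\mu(t,X_t)\|^2dt=I(Y;X_1). \tag{A.1}$$
The mutual information on the right is at most $\log K$.

Now let $W_t=(1-b)t\mu_Y+B_t$, and solve pathwise
$$\tilde X_t=W_t+b\int_0^t\bar\mu(s,\tilde X_s)\,ds .$$
Given $Y$, the drift functions of $X$ and $\tilde X$ differ by $b\{\mu_Y-\bar\mu(t,x)\}$. By Girsanov's theorem and (A.1),
$$\mathrm{KL}\{\mathrm{law}(Y,X)\,\|\,\mathrm{law}(Y,\tilde X)\}=\frac{b^2}2\int_0^1E\|\mu_Y-\bar\mu(t,X_t)\|^2dt\le b^2\log K.$$
By Pinsker's inequality, the original Bayes rule applied to $\tilde X_1$ has accuracy at least $\Psi(0,0)-b\{(\log K)/2\}^{1/2}$. This classifier is a function of the path $W$, for which $W_1$ is sufficient. Its accuracy is therefore at most $\Psi(0,b)$. Together with Step 1, this proves (2.1).

**Step 3.** Put $\Lambda=(\log K)^{1/4}\ge1$. We may assume that $r<1/2$. Take $a=r\Lambda$ and $b=r/(2\Lambda)$. Then $r\Delta\le a\min(1,\Delta)+b\Delta^2/2$ for all $\Delta>0$, because $\Delta\le\Lambda+\Delta^2/(4\Lambda)$. The right side of (2.1) is $(3/2+8^{-1/2})r\Lambda\le2r\Lambda$. ∎

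## Appendix B. Proofs of Theorem 2 and Corollary 1

For Theorem 2 we again take $\Sigma=I$ and $\Lambda=(\log K)^{1/4}$. Let $\zeta_{kl}$ be the coordinate of $Z$ in the direction of $\hat\beta_{kl}-\beta_{kl}$, or zero if that vector vanishes. Put $z=\{3\log(1/\eta)\}^{1/2}>1.44$. The following lemma avoids a union bound over all competitors.

**Lemma 1.** *$P(k^*=Y,\ |\zeta_{Yl}|>2\Delta_{Yl}+2z\text{ for some }l\ne Y)\le2^{1/6}\eta$.*

*Proof.* Let $P_k=N(\mu_k,I)$ and $\pi_k=P_k(k^*=k)$. The likelihood ratio $dP_k/dP_l$ has second moment $\exp(\Delta_{kl}^2)$ under $P_l$. By the Cauchy–Schwarz inequality,
$$\pi_k^2\exp(-\Delta_{kl}^2)\le P_l(k^*=k).$$
Summing over $k\ne l$ gives $\sum_k\pi_k^2N_k\le K$, where $N_k=\sum_{l\ne k}\exp(-\Delta_{kl}^2)$.

Let $V=\sum_{l\ne Y}\exp(\zeta_{Yl}^2/4-\Delta_{Yl}^2)$. Then $E(V\mid Y=k)\le\sqrt2N_k$. By the inequalities of Markov and Jensen,
$$P(k^*=Y,\ V>\eta^{-3})\le\frac1K\sum_k\min(\pi_k,\sqrt2N_k\eta^3)\le\frac\eta K\sum_k(\sqrt2\pi_k^2N_k)^{1/3}\le2^{1/6}\eta.$$
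If $V\le\eta^{-3}$, then $\zeta_{Yl}^2\le4\Delta_{Yl}^2+4z^2$ for every $l\ne Y$. ∎

**Proof of Theorem 2.** Omit the subscript $Yl$ and put $\bar d=\varepsilon\min(1,\Delta)+\theta\Delta$. Then $0<\bar d\le\Delta$, so $\|\hat\beta\|\le2\Delta$. We have
$$\hat L(X)-L(X)=(Z+\beta/2)^\top(\hat\beta-\beta)-(\hat\omega-\omega)^\top\hat\beta.$$
If $|\zeta|\le2\Delta+2z$, it follows that
$$|\hat L(X)-L(X)|\le\bar d\,(|\zeta|+5\Delta/2)<5z\bar d\,(1+\Delta).$$
Moreover,
$$\bar d\,(1+\Delta)\le2\eta\{\min(1,\Delta)+\Delta^2/\Lambda^2\}.$$
For $\Delta\le1$ this holds because $\varepsilon+\theta\le\eta$. For $\Delta\ge1$ it follows from $1+\Delta\le2\Delta$ and $2\Delta\le\Lambda+\Delta^2/\Lambda$.

Take $a=10z\eta$ and $b=20z\eta/\Lambda^2$. If $b\ge1$, the asserted bound exceeds one, so assume $b<1$. Suppose that $k^*=Y$ and that neither the event of Lemma 1 nor the event in (2.1) occurs. Then $Y$ beats every other class, and $\hat k=Y$. Therefore
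$$P(k^*=Y,\ \hat k\ne Y)\le(15+20/\sqrt2)z\eta+2^{1/6}\eta\le30z\eta\le52\eta\sqrt{\log(1/\eta)}.\qquad∎$$

**Proof of Corollary 1.** By Chernoff's bound, every class has at least $n/(2K)$ observations with probability tending to one. Let $\nu$ be the largest coordinate error of all the sample means. The Gaussian tail bound gives $\nu=O_p[\{K\log(pK)/n\}^{1/2}]$. Hence $\nu/\gamma_0=O_p(n^{-c})$, where $c$ denotes a sufficiently small positive constant.

When $\nu\le\gamma_0/8$, every pair satisfies
$$\mathcal M_{kl}\subset\hat{\mathcal M}_{kl}\subset\{i:|\gamma_{kl,i}|\ge\gamma_0/4\},\qquad|\hat{\mathcal M}_{kl}|\le16\|\gamma_{kl}\|^2/\gamma_0^2=O(n^{\xi_0+2\kappa_0}).$$
On $\hat{\mathcal M}_{kl}$, the errors of the mean difference and of the midpoint thus have norm at most $8(\nu/\gamma_0)\|\gamma_{kl}\|$. Outside this set $\hat\beta_{kl}$ vanishes, so we may take $\hat\omega_{kl}=\omega_{kl}$ there without changing the classifier.

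Given the labels, $n\hat\Sigma$ is Wishart with $n-K$ degrees of freedom. It is independent of the sample means, and hence of the selected sets. For $N\ge s$, the singular values of an $N\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound over pairs, the largest spectral error of the selected submatrices of $\hat\Sigma$ is
$$O_p\big[\{(n^{\xi_0+2\kappa_0}+\log K)/n\}^{1/2}+K/n\big]=O_p(n^{-c}).$$

Since $\mathcal M_{kl}\subset\hat{\mathcal M}_{kl}$, the equation $\Sigma\beta_{kl}=\gamma_{kl}$ remains true after restriction to $\hat{\mathcal M}_{kl}$. The eigenvalue bounds now give $\max d_{kl}/\Delta_{kl}=O_p(n^{-c})$. Theorem 2 applies because $\log K=O(\log n)$. ∎

## Appendix C. Proof of Theorem 3

Throughout, $j$ is a large integer and $C$ denotes absolute constants. Put
$$\lambda=9/8,\qquad\rho=3/2,\qquad m=\lambda e,\qquad u=\frac{\lambda-1}{m-1}=\frac1{9e-8},\qquad c_0=\log\frac1{2u}\in(2,3).$$

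Build a random tree as follows. The root $o$ has height $j+1$ and has $j$ children. Independently, each node of height $1,\dots,j$ has a number of children that is geometric on $\{1,2,\dots\}$ with mean $m$. The leaves have height zero. Assign the cost $c_v=c_0$ to each leaf, $c_v=\lambda^t$ to each node of height $1\le t\le j$, and $c_o=j\lambda^j$ to the root.

Attach to the leaves independent variables $\sigma_i>0$ and $G_i$, where $\sigma_i^2$ is exponential with mean two and $G_i$ is standard normal. Define
$$F_i=(\sigma_iG_i-c_0)_+,\qquad F_v=\Big(\sum_{w\text{ child of }v}F_w-c_v\Big)_+. \tag{C.1}$$
Call a node $v\ne o$ *active* if $F$ is positive at $v$ and at all its ancestors other than $o$. Let $S$ be the set of active leaves.

Recursion (C.1) is that of Derrida and Retaux (2014), with growing costs. On geometric trees it is known to preserve mixtures of an atom at zero and an exponential law (Li and Zhang, 2024; Alsmeyer, Hu and Mallein, 2025). Hu, Mallein and Pain (2020) study the active subtree of a critical continuous time version. We derive the facts needed for our costs.

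**Lemma 2.** *With probability tending to one as $j\to\infty$:*

*(i) the tree has at most $j^2m^j\le e^{2j}$ nodes, $\sum_i\sigma_i^2\le j^2m^j$, and $\max_i\max(\sigma_i,|G_i|)\le j$;*

*(ii) $F_o=0$;*

*(iii) $\sum_{i\in S}\sigma_i^2\ge\rho^j$ and $|S|\le j^2\rho^j$.*

*Proof.* The expected number of nodes is $O(jm^j)$. Markov's inequality and a union bound give (i).

We next show that at height $t\le j$,
$$P(F_v>\lambda^ty)=ue^{-y},\qquad y\ge0. \tag{C.2}$$
For leaves we use the classical normal mixture representation of the Laplace law,
$$\int_0^\infty(2\pi v)^{-1/2}e^{-x^2/(2v)-sv/2}\,dv=s^{-1/2}e^{-|x|\sqrt s}.$$
At $s=1$ it shows that $\sigma_iG_i$ has density $e^{-|x|}/2$, which gives (C.2) for $t=0$. Differentiating its logarithm in $s$ shows that, given $\sigma_iG_i=x$, the variable $\sigma_i^2$ has mean $1+|x|$ and variance $2+|x|$.

Assume (C.2) at height $t-1$. Let $J$ be the number of children with positive $F$ of a node $v$ of height $t$. Its generating function is
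$$Es^J=\frac{1-u+us}{\lambda-(\lambda-1)s}.$$
Hence $P(J\ge1)=mu/\lambda=eu$, and $J$ is conditionally geometric with mean $\lambda$. Given $J\ge1$, the positive values divided by $\lambda^{t-1}$, say $y_1,\dots,y_J$, have joint density
$$(8/9)(1/9)^{J-1}e^{-(y_1+\dots+y_J)}.$$
Their sum $x$ is therefore exponential with mean $\lambda$. Given $x$, they are the spacings cut from $[0,x]$ by a Poisson process of rate $1/9$. Since $F_v/\lambda^t=(x/\lambda-1)_+$, we obtain (C.2). Chebyshev's inequality for the $j$ children of the root gives (ii).

For (iii), define a positive linear operator by
$$(\mathcal Tf)(y)=E\sum_{r=1}^Jf(y_r),$$
where the $y_r$ are these spacings for $x=\lambda(y+1)$. Put $g(y)=3+y$. Since $EJ=1+x/9$,
$$\mathcal Tg(y)=3+4x/3=\rho g(y).$$
Also $E\sum_ry_r^2=\int_0^x\!\int_0^xe^{-|s-s'|/9}ds\,ds'\le18x$. It follows that
$$\mathcal T(g^2)\le Cg,\qquad E\Big\{\sum_rg(y_r)\Big\}^2=E(3J+x)^2\le Cg(y)^2. \tag{C.3}$$

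Let $M_i=\sigma_i^2I(F_i>0)$ at leaves, and $M_v=I(F_v>0)\sum_{w\text{ child of }v}M_w$ at heights $1,\dots,j$. At height $t$, let $f_t(y)$ and $s_t(y)$ be the first and second moments of $M_v$ given $F_v=\lambda^ty>0$. Then $f_0(y)=1+c_0+y$ lies between $g(y)$ and $2g(y)$, and $s_0\le Cg^2$.

The subtrees of the children are independent given their values of $F$. Thus $f_{t+1}=\mathcal Tf_t$, and
$$\rho^tg\le f_t\le2\rho^tg,\qquad s_{t+1}\le\mathcal Ts_t+C\rho^{2t}g^2.$$
By (C.3), $\mathcal T^t(g^2)\le C\rho^tg^2$ for all $t\ge0$. Iteration gives
$$s_j\le C\Big(\rho^j+\sum_{t<j}\rho^{2t}\rho^{j-1-t}\Big)g^2\le C\rho^{2j}g^2.$$
At height $j$ we therefore have $EM_v\ge4u\rho^j$ and $EM_v^2\le C\rho^{2j}$. The sum $\sum_{i\in S}\sigma_i^2$ consists of $j$ independent such variables, so Chebyshev's inequality gives the first claim of (iii).

The same first moment recursion, started from $1\le g$, gives $E|S|\le Cj\rho^j$. Markov's inequality completes the proof. ∎

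We now prove Theorem 3 in five steps. Step 1 defines a random model and the estimates. Step 2 shows that the Bayes rule is correct. Step 3 finds a distant competitor with nearly the same likelihood. Step 4 shows that it outvotes the true class. Step 5 fixes the model and its parameters.

Let $A\ge1$, and set
$$\alpha=A(4/3)^j,\qquad\Pi=\alpha^2\rho^j,\qquad U=j^8A\rho^j,\qquad\tau=4j^2(3/4)^j.$$
All inequalities below hold for $j$ larger than an absolute constant. All limits are uniform in $A$.

**Step 1.** For each leaf $i$, let $q_i$ be the least integer such that $a_i=(2q_i\log2)^{1/2}\ge\alpha\sigma_i+j^3$. Then
$$2^{q_i}=e^{a_i^2/2},\qquad\alpha\sigma_i+j^3\le a_i\le\alpha\sigma_i+j^3+1. \tag{C.4}$$
A *word* is a vector $x=(x_i)$ with $x_i\in\mathbb F_2^{q_i}$. The features are indexed by pairs $(i,z)$ with $z\in\mathbb F_2^{q_i}$. The mean $\mu_x$ has entry $a_i$ at $(i,x_i)$ for each $i$, and is zero elsewhere. If $x$ and $y$ differ exactly on the set of leaves $R$, then
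$$\Delta_{xy}^2=2\sum_{i\in R}a_i^2,\qquad L_{xy}(X)=\sum_{i\in R}a_i(X_{i,x_i}-X_{i,y_i}). \tag{C.5}$$

For each node $v$, let $H_v$ be an independent uniform binary matrix with $h_v$ rows. It acts on the part of a word indexed by the leaves of the subtree at $v$. Take
$$h_v=\lceil(\alpha c_0+2j^4)/\log2\rceil\ \text{ at leaves},\qquad h_v=\lceil\alpha c_v/\log2\rceil\ \text{ elsewhere}.$$
We use the standard property of random linear hashing (Carter and Wegman, 1979): for distinct nonzero inputs $z$, the events $H_vz=0$ are pairwise independent and have probability $2^{-h_v}$.

Let $k$ be an independent uniform word. The set of classes is
$$\mathcal C=\{k+z:H_vz=0\text{ for all }v\},\qquad K=|\mathcal C|.$$
Given the matrices and $\mathcal C$, the word $k$ is uniform on $\mathcal C$. We take it as the true class $Y$. The test point is
$$X_{i,k_i}=a_i-G_i,\qquad X_{i,k_i+z}=Z_{i,z}\quad(z\ne0),$$
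where the $Z_{i,z}$ are further independent standard normal variables. Given the model and $k$, its law is $N(\mu_k,I)$.

Let $\vartheta$ be independent and uniform on $[0,1]$, and let $\mathrm{bit}(x_i)\in\{0,1\}$ be the first bit of $x_i$. Define $\psi(x)\in[0,1/2]$ as the distance from
$$\vartheta+\Pi^{-1}\sum_ia_i^2\,\mathrm{bit}(x_i)$$
to the nearest integer. Use the exact midpoints and
$$\hat\beta_{xy}=\beta_{xy}+t_{xy}|\beta_{xy}|,\qquad t_{xy}=2U\{\psi(y)-\psi(x)\}/\Delta_{xy}^2,$$
where $|\beta_{xy}|$ is taken entrywise. These estimates are antisymmetric in $x,y$. By (C.5),
$$|\psi(x)-\psi(y)|\le\tfrac12\min(1,\Delta_{xy}^2/\Pi)\le\Delta_{xy}/(2\sqrt\Pi).$$
Hence, for all pairs,
$$\|\hat\beta_{xy}-\beta_{xy}\|\le\frac U{\sqrt\Pi}=j^8\Big(\frac{27}{32}\Big)^{j/2}=:\varepsilon_j,\qquad
\frac{\|\hat\beta_{xy}-\beta_{xy}\|}{\|\beta_{xy}\|}=|t_{xy}|\le\frac U\Pi=\frac{j^8}A\Big(\frac9{16}\Big)^j. \tag{C.6}$$
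In particular $|t_{xy}|\le j^{-2}$, so supports and signs are preserved.

In Steps 2–4 we condition on the tree and on all $\sigma_i,G_i$, and assume (i)–(iii) of Lemma 2.

**Step 2.** For a nonempty set $R$ of leaves, let $[R]$ consist of $R$ and all its ancestors. Induction along (C.1) gives
$$\sum_{i\in R}\sigma_iG_i-\sum_{v\in[R]}c_v\le F_o=0. \tag{C.7}$$
There are at most $\exp(\sum_{i\in R}a_i^2/2)$ words $z$ with support $R$. For each of them,
$$P(k+z\in\mathcal C)\le\exp\Big(-\alpha\sum_{v\in[R]}c_v-2j^4|R|\Big).$$
The likelihood ratio of $k+z$ to $k$ is $\exp\{\sum_{i\in R}a_i(Z_{i,z_i}-a_i+G_i)\}$. It is independent of the matrices and has mean $\exp\{\sum_{i\in R}(a_iG_i-a_i^2/2)\}$.

By (C.4), $a_iG_i\le\alpha\sigma_iG_i+j^4+j$. Using (C.7), the expected sum of the likelihood ratios of all wrong classes is at most
$$\sum_{R\ne\emptyset}e^{-(j^4-j)|R|}\le(1+e^{-j^4+j})^{e^{2j}}-1\to0.$$
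Thus $k^*=k$ with probability tending to one.

**Step 3.** We have $\sum_{i\in S}a_i^2\ge\Pi$ and $\max_ia_i^2/\Pi\le4j^2\rho^{-j}\le j^{-2}$. Switch the first bits on $S$ from all zeros to all ones, one at a time. The quantity defining $\psi$ then crosses an interval of length at least one, in steps of at most $j^{-2}$. So there are bits $(b_i)_{i\in S}$ such that
$$\psi(x)\le j^{-2}\quad\text{if }x_i=k_i\text{ for }i\notin S\text{ and }\mathrm{bit}(x_i)=b_i\text{ for }i\in S. \tag{C.8}$$
Condition also on $k$ and $\vartheta$, and fix these bits. The matrices and the $Z_{i,z}$ keep their original joint law.

For $i\in S$, put $s_i=G_i+3j^4/a_i+\tau$. Since $G_i>0$ on $S$, we have $0<s_i\le5j$. Let $\mathcal L_i^0$ be the set of $z\ne0$ such that
$$\mathrm{bit}(k_i+z)=b_i,\qquad a_i-s_i\le Z_{i,z}\le a_i-s_i+1/a_i. \tag{C.9}$$
Its size is binomial, with mean at least
$$\frac{2^{q_i}}{4a_i}\,\phi(a_i-s_i+1/a_i)\ge\frac{\exp(a_is_i-s_i^2/2)}{50a_i}.$$
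Note that $\log(100a_i)\le\tau a_i/2+\log(200/\tau)\le\tau a_i/2+j$. Half of the mean is therefore at least
$$\exp(\alpha\sigma_iG_i+2j^4+\tau a_i/2+j^3). \tag{C.10}$$
By Chebyshev's inequality and a union bound, every $|\mathcal L_i^0|$ is at least (C.10) with probability tending to one.

Now form lists from the leaves upward. At an active leaf, $\mathcal L_i$ consists of the members of $\mathcal L_i^0$ in the kernel of $H_i$. At any other active node $v$, and at the root, take the product of the lists of the active children. Extend its members by zero, and let $\mathcal L_v$ consist of those in the kernel of $H_v$.

Let $S_v$ be the set of active leaves in the subtree at $v$. Let $n_v\le(j+2)|S_v|$ count $v$ and its active descendants. We claim that, with probability tending to one, all these lists satisfy
$$|\mathcal L_v|\ge4^{-n_v}\exp\Big\{\alpha F_v+\sum_{i\in S_v}(\tau a_i/2+j^3)\Big\}, \tag{C.11}$$
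where $F_v$ is replaced by $-c_o$ at the root.

The right side of (C.11) is always at least $e^{j^2}$. At the root this uses
$$\sum_{i\in S}\frac{\tau a_i}2\ge\frac{\tau\alpha}{2j}\sum_{i\in S}\sigma_i^2\ge\frac{\tau\alpha\rho^j}{2j}=2\alpha c_o. \tag{C.12}$$
Suppose that the bounds hold below $v$, and condition on the lists there. The candidates at $v$ are distinct, nonzero and independent of $H_v$. Rounding $h_v$ loses a factor of at most two. By (C.1), and by (C.10) if $v$ is a leaf, the expected number of survivors is at least twice the right side of (C.11). Their variance is at most their mean, by pairwise independence. So (C.11) fails at $v$ with conditional probability at most $2e^{-j^2}$. A union bound over at most $e^{2j}$ nodes proves the claim.

Every $z\in\mathcal L_o$ has support $S$, and it satisfies the checks at inactive nodes trivially. Hence $k+z\in\mathcal C$. By (C.11) and (C.12),
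$$\log K\ge\alpha c_o\ge A\rho^j. \tag{C.13}$$
Choose one such class $l=k+z$. By (C.5), (C.9) and $\tau\alpha=4j^2A$,
$$L_{kl}(X)\le\sum_{i\in S}(3j^4+\tau a_i)\le4j^4A|S|\le4U/j^2. \tag{C.14}$$
Since $\Delta_{kl}^2\ge2\Pi$, this also gives $D\le\varepsilon_j$.

**Step 4.** Define $w(x)=\mu_x^\top X-U\psi(x)$. All means have the same norm, so
$$w(x)-w(y)=L_{xy}(X)+U\{\psi(y)-\psi(x)\}.$$
Over the choice of $\vartheta$, we have $\psi(k)\ge1/j$ with probability $1-2/j$. In that case (C.8) and (C.14) give
$$w(l)-w(k)\ge U/j-5U/j^2>12U/j^2. \tag{C.15}$$

Let $x\in\{k,l\}$. Then $|X_{i,x_i}-a_i|\le5j\le5a_i/j^2$ for every leaf $i$. Let $y$ be any other class, differing from $x$ on the set $R$. We have
$$|\beta_{xy}|^\top(X-\omega_{xy})=\sum_{i\in R}a_i(2X_{i,x_i}-a_i)-L_{xy}(X)=(1+\delta)\frac{\Delta_{xy}^2}2-L_{xy}(X),$$
where $|\delta|\le10/j^2$. Consequently,
$$\hat L_{xy}(X)=(1-t_{xy})L_{xy}(X)+(1+\delta)U\{\psi(y)-\psi(x)\}.$$
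Using $|t_{xy}|\le j^{-2}$ and $|\psi(y)-\psi(x)|\le1/2$, we obtain
$$\Big|\frac{\hat L_{xy}(X)}{1-t_{xy}}-\{w(x)-w(y)\}\Big|\le\frac{6U}{j^2}. \tag{C.16}$$

By (C.15) and (C.16), $l$ beats $k$. If $k$ beats a class $y$, then $w(k)-w(y)>-6U/j^2$. Hence $w(l)-w(y)>6U/j^2$, and $l$ beats $y$ as well. Thus $l$ has strictly more wins than $k$, and $\hat k\ne k$.

**Step 5.** The events of Lemma 2 and Steps 2–4 hold together with probability $1-o(1)$. We may therefore fix the tree, the $\sigma_i$, the matrices, $\mathcal C$ and $\vartheta$ so that these events have conditional probability $1-o(1)$. This gives a deterministic model and estimates satisfying (C.6), (C.13) and
$$P(0\le D\le\varepsilon_j,\ \hat k\ne Y)\to1.$$
By (C.4), Lemma 2(i) and $16m/9=2e$,
$$\max(\log K,\log p)\le\sum_ia_i^2/2\le j^2m^j\{\alpha^2+(j^3+1)^2\}\le2j^2A^2(2e)^j. \tag{C.17}$$
Each $\beta_{xy}$ has at most $2j^2m^j$ nonzero entries, all of modulus at least $j^3$. Since $m<\rho^3$ and $2e<\rho^5$, property 1 follows from (C.13) and (C.17). Properties 2 and 3 have already been shown.

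For (a), take $A=1$. Since $(32/27)^{10}>5.46>2e$, (C.17) implies that $\varepsilon_j\le(\log K)^{-1/20}$ for large $j$.

For (b), (C.6) and (C.17) bound all relative errors by $C_j(\log K)^{-1/2}$, where $C_j=2j^9(2e)^{j/2}$ does not depend on $A$. For each $j$, choose $A$ so large that $\theta_K(\log K)^{1/2}\ge C_j$ whenever $\log K\ge A$. By (C.13), the relative errors are then at most $\theta_K$. ∎
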